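\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,times,cite}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\qed}{\hfill$\blacksquare$}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\ind}{ind}

\title{\bf A Sparsity Barrier for Time-Invariant Payoff Mechanisms\\
in Multi-Agent Task Allocation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a task allocation game, a large population chooses among $n$ strategies to serve $m$ tasks, and a payoff mechanism converts the amounts of remaining jobs into payoffs. The design of Park and Barreiro-Gomez builds the optimal strategy profile into the agents' learning rule as a reference distribution. We ask what payoffs can achieve without this information. We allow every continuous time-invariant mechanism with finite-dimensional, ultimately bounded memory, and we measure its long-run cost from the worst initial state.

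We prove that, under any continuous Nash stationary rule, no such mechanism beats the best stationary allocation that uses only $m$ strategies. With $d$ additional scalar measurements of the population, $m$ becomes $m+d$. The bound is exact for product-form games that satisfy an injectivity condition, under standard rules such as Smith's. In a family of symmetric sensor scheduling games with returns exponent $\beta<1$, the resulting loss equals that of multiplying the growth rate of the jobs by $(n/m)^{1-\beta}$, which can be exponential in $m$. If the agents in these games use the Kullback-Leibler regularized rule, with a reference known up to a factor $\rho$, the multiplier is $\min\{\rho^\beta,n/m\}^{1-\beta}$, up to a factor that depends only on the number of sensors per agent.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the limits of payoff mechanism design in task allocation games. Jobs accumulate in $m$ tasks, and each agent of a large population repeatedly selects one of $n$ strategies, each of which serves some of the tasks. A designer observes the vector $q$ of remaining jobs and announces a payoff vector $p$. The aim is to make a cost $c(q)$ small in the long run.

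The games originate in multi-robot resource collection \cite{PZL}, where each task has one strategy. In sensor scheduling \cite{PB}, a strategy is a combination of sensors, so $n$ can be far larger than $m$. If crowding reduces the efficiency of each combination, the optimal profile $x^\ast$ spreads the agents over all of them. The designer must then maintain $n$ population shares while observing only $m$ numbers.

Park and Barreiro-Gomez \cite{PB} give passivity conditions for a linear mechanism $p=Gq$ and propose nonlinear mechanisms $p=G(q)$ as the next step. Their agents follow the Kullback-Leibler divergence regularized learning (KLD-RL) rule \cite{PL}, with its reference distribution $\theta$ set equal to $x^\ast$. The later studies \cite{P24,PBe} analyze games with $n=m$. The first lists the case $n>m$ as future work, and the second lists the removal of the assumption $\theta=x^\ast$. Mechanisms that observe the whole population state can steer a population whose rule is unknown \cite{CMLA}. Stabilization limits for a class of learning rules in a fixed game are given in \cite{AGS}.

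The closest precedent for our results is the competitive exclusion principle of ecology. Species that outnumber their limiting factors cannot coexist at a robust or asymptotically stable equilibrium \cite{Levin,MA,MGPM}, although they can coexist on cycles \cite{AM}. We borrow the method of McGehee and Armstrong \cite{MA}, which plays a dimension count against a topological invariant. Similar reasoning underlies Brockett's obstruction to feedback stabilization \cite{Brockett}. These results concern the existence of stable states. They do not determine the cost that a designer can guarantee, and exclusion does not apply directly to KLD-RL, under which every strategy survives.

Our main contribution is to determine that cost. We consider continuous time-invariant mechanisms with finite-dimensional, ultimately bounded memory, which observe $q$ and $d$ scalar statistics of the population. Let $c_s$ be the least stationary cost attainable with at most $s$ strategies. We show that, under every continuous Nash stationary rule, the long-run cost from the worst initial state is at least $c_{m+d}$. The classical dimension count allows $m+d+1$ strategies. We gain the last strategy by applying the count only on the boundary of a suitable region. This makes the bound exact for product-form games with an injectivity property, under standard rules such as Smith's. We extend the argument to KLD-RL by treating an uncertain reference as an opposing player. For sensor scheduling with diminishing returns, this quantifies how much of the performance of the design in \cite{PB} depends on the accuracy of $\theta$. Nonlinearity and memory do not make up for a poor reference. Time invariance is essential to the bounds, as Remark~\ref{rem:clock} shows.

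Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:main} states the lower bounds and the matching design. Section~\ref{sec:sensor} evaluates them for sensor scheduling, and Section~\ref{sec:conclusions} concludes. The Appendix contains the proofs.

\section{Problem Description}\label{sec:problem}

The population has unit mass, and its state $x$ lies in $\mathbb X=\{x\in\mathbb R^n_+ \mid \sum_j x_j=1\}$. We write $\|x\|_0$ for the number of nonzero entries of $x$, and $x_{[1]}\ge\dots\ge x_{[n]}$ for its sorted entries.

\subsection{Task Allocation Games}

Following \cite{PB}, the remaining jobs $q\in\mathbb R^m_+$ obey
\begin{align}\label{eq:game}
\dot q=w-\mathcal F(q,x),
\end{align}
where $w$ is the growth rate and $\mathcal F$ is the reduction rate. Let $\mathbb O=\{(q,x)\in\mathbb R^m_+\times\mathbb X \mid \mathcal F(q,x)=w\}$. The following assumption is in force throughout.

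\begin{assumption}\label{as:game}
The mapping $\mathcal F:\mathbb R^m_+\times\mathbb X\to\mathbb R^m_+$ is continuous, and $\mathcal F_i(q,x)<w_i$ whenever $q_i=0$. The cost $c:\mathbb R^m_+\to\mathbb R_+$ is continuous, is nondecreasing in each entry, and has bounded sublevel sets.
\end{assumption}

With the convention $\inf\emptyset=\infty$, define
\begin{align}
c_s=\inf\{c(q)\mid (q,x)\in\mathbb O,\ \|x\|_0\le s\}.
\end{align}
A finite infimum is attained, by compactness. The target in \cite{PB} is $c^\ast=c_n$.

\begin{example}[Product-Form Games]\label{ex:product}
Let $w_i>0$ and $\mathcal F_i(q,x)=\phi_i(q_i)\,y_i(x)$. Here $\phi_i$ is continuous and strictly increasing with $\phi_i(0)=0$, and the \emph{service} $y:\mathbb X\to\mathbb R^m_+$ is continuous. The resource collection, sensor scheduling, and water distribution rates specified in \cite{PB} all have this form.
\end{example}

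\subsection{Agent Strategy Revision Models}

An evolutionary dynamics model (EDM) is an equation $\dot x=\mathcal V(p,x)$, where $\mathcal V:\mathbb R^n\times\mathbb X\to\mathbb R^n$ is continuous, $\sum_j\mathcal V_j=0$, and $\mathcal V_j\ge0$ whenever $x_j=0$. We use the following properties.
\begin{enumerate}
\item[(E1)] If $\mathcal V(p,x)=0$ and $x_j>0$, then $p_j=\max_l p_l$.
\item[(E2)] If $\mathcal V(p,x)\ne0$, then $p^T\mathcal V(p,x)>0$.
\item[(E3)] If $x_j>0$ and $p_j=\min_lp_l<\max_lp_l$, then $\mathcal V_j(p,x)<0$.
\end{enumerate}
Property (E1) is one half of Nash stationarity, and (E2) is positive correlation \cite{Sandholm}. Property (E3) says that agents leave the worst strategies. All three hold for the Brown-von Neumann-Nash EDM and for the Smith EDM
\[
\mathcal V_j(p,x)=\textstyle\sum_l x_l[p_j-p_l]_+-x_j\sum_l[p_l-p_j]_+ .
\]

The KLD-RL model with parameter $\eta>0$ and reference $\theta$ is
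\begin{align}\label{eq:kld}
\dot x=L^\theta(p)-x,\qquad L^\theta_j(p)=\frac{\theta_je^{p_j/\eta}}{\sum_l\theta_le^{p_l/\eta}}.
\end{align}
It does not satisfy (E1). For this model, the designer knows $\eta$ and knows that the constant vector $\theta$ belongs to
\[
\Theta_\rho=\{\theta\in\mathbb X\mid \theta_j\le\rho\,\theta_l\ \text{for all } j,l\},\qquad\rho\ge1 .
\]

\begin{remark}\label{rem:offset}
Adding a constant vector $b$ to $p$ has the same effect as multiplying each $\theta_j$ by $e^{b_j/\eta}$ and normalizing. Centering $\Theta_\rho$ at the uniform distribution therefore loses no generality. In particular, if $x^\ast$ has full support, our problem is equivalent to the one in which $\theta=x^\ast$ exactly, but each payoff has an unknown constant offset in $[0,\eta\ln\rho]$.
\end{remark}

\subsection{Payoff Mechanisms}

A \emph{mechanism with $d$ probes} is a system
\begin{align}\label{eq:mech}
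\dot z=f(q,h(x),z),\qquad p=G(q,h(x),z).
\end{align}
The memory $z\in\mathbb R^\nu$ has any finite dimension $\nu\ge0$. The probe $h:\mathbb X\to\mathbb R^d$ is continuous, and $f$ and $G$ are continuous on $\mathbb R^m_+\times\mathbb R^d\times\mathbb R^\nu$. The designer chooses all of these with full knowledge of $\mathcal F$, $w$, and $c$. The linear and nonlinear mechanisms of \cite{PB} have $d=\nu=0$.

Fix a family of EDMs. We do not assume that closed-loop solutions are unique. A mechanism is \emph{admissible} if there is $\zeta<\infty$ such that, for each EDM of the family, every maximal closed-loop solution exists for all $t\ge0$ and satisfies $\limsup_{t\to\infty}\|z(t)\|_\infty\le\zeta$. Memoryless mechanisms are always admissible. Integrators are allowed, provided that the loop keeps them ultimately bounded. The \emph{guaranteed cost} of an admissible mechanism is
\[
J=\sup\ \limsup_{t\to\infty}c(q(t)),
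\]
where the supremum is over the family and over all solutions from all initial states $(q,z,x)$.

\begin{problem}
Find the infimum of $J$ over admissible mechanisms with $d$ probes. We denote it by $J_d(\mathcal V)$ for a single known EDM $\mathcal V$, and by $J_d(\rho)$ for the family \eqref{eq:kld} with $\theta\in\Theta_\rho$.
\end{problem}

\section{Limits of Payoff Mechanism Design}\label{sec:main}

The global lower bounds follow from one lemma. Its conclusion no longer mentions the mechanism, except through the number of probes.

\begin{lemma}\label{lem:core}
Let $\mathbb U\subset\mathbb R^n$ be nonempty, compact, and convex. Let $\mathcal V^u$, $u\in\mathbb U$, be EDMs that are jointly continuous in $(u,p,x)$. Suppose that an admissible mechanism with $d$ probes has $J<\infty$ for this family, and that the number $\gamma$ exceeds the cost of every closed-loop equilibrium. Then there are $(q,x)\in\mathbb O$, $u\in\mathbb U$, and $p\in\mathbb R^n$ such that
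\begin{align}\label{eq:core}
c(q)\le\gamma,\quad \mathcal V^u(p,x)=0,\quad u\in\argmax_{u'\in\mathbb U}p^Tu',
\end{align}
and no $m+d+1$ entries of $p$ are equal.
\end{lemma}

The lemma and the results below are proved in the Appendix. Under (E1), all strategies in use at rest have equal payoffs, so a limit on ties becomes a limit on the number of strategies.

\begin{theorem}\label{thm:nash}
If $\mathcal V$ satisfies (E1), then
\[
J_d(\mathcal V)\ge c_{m+d}.
\]
More precisely, every admissible mechanism with $d$ probes and $J<\infty$ has a closed-loop equilibrium of cost at least $c_{m+d}$.
\end{theorem}

The bound does not depend on the dimension of the memory. The equilibrium in the theorem may be unstable, so one might hope to do much better locally. The next proposition, which is the direct counterpart of the exclusion theorem of \cite{MA}, shows that a stable equilibrium can gain at most one strategy.

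\begin{proposition}\label{prop:local}
If $\mathcal V$ satisfies (E1), then under any mechanism with $d$ probes, every locally asymptotically stable closed-loop equilibrium has $\|x\|_0\le m+d+1$. Its cost is therefore at least $c_{m+d+1}$.
\end{proposition}

For KLD-RL, we take $u$ in Lemma~\ref{lem:core} to be the logarithm of the reference. The last condition in \eqref{eq:core} then describes a reference whose errors the payoffs reinforce.

\begin{theorem}\label{thm:kld}
Let $s=m+d$. For every $\rho\ge1$ we have $J_d(\rho)\ge c^\ast$. For every integer $a$ with $1\le a\le n-2s+1$,
\begin{align}\label{eq:gap}
J_d(\rho)\ge\inf\{c(q)\mid (q,x)\in\mathbb O,\ x_{[a]}\ge\rho\,x_{[a+2s-1]}\}.
\end{align}
Moreover, $\lim_{\rho\to\infty}J_d(\rho)\ge c_{m+d}$.
\end{theorem}

We next match these bounds in product-form games. The design drives the agents out of all but $m+d$ strategies and estimates the remaining shares from the motion of $q$ and the probes.

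\begin{theorem}\label{thm:upper}
Consider a product-form game in which $c_{m+d}<\infty$ is attained at $(q^\circ,x^\circ)$. Let $\mathbb X^\circ$ be the smallest face of $\mathbb X$ containing $x^\circ$. Suppose that $x\mapsto(y(x),h(x))$ is injective on $\mathbb X^\circ$ for some continuous $h:\mathbb X\to\mathbb R^d$. Then $J_d(\rho)\le c_{m+d}$ for every $\rho\ge1$, and
\[
J_d(\mathcal V)=\lim_{\rho\to\infty}J_d(\rho)=c_{m+d}
\]
for every EDM $\mathcal V$ satisfying (E1)--(E3).
\end{theorem}

To interpret the hypothesis, let $y_i(x)=\sum_jA_{ij}x_j^\beta$ with $\beta>0$. Among the columns of $A$ used by $x^\circ$, choose a maximal independent set, and probe the shares of the other strategies used by $x^\circ$. On $\mathbb X^\circ$, the service $y$ then determines the remaining shares. For almost every nonnegative $A$, all sets of at most $m$ columns are independent, so $d$ probes suffice.

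\begin{remark}
The barrier vanishes if $n\le m$. It also vanishes in product-form games with linear $y$. Indeed, increase all entries of $y(x^\ast)$ equally until the boundary of the polytope $y(\mathbb X)$ is reached. By Carath\'eodory's theorem, that point equals $y(x)$ for some $x$ with $\|x\|_0\le m$, and so $c_m=c^\ast$. All simulations in \cite{PB} have linear $y$.
\end{remark}

\begin{remark}\label{rem:clock}
A mechanism with an external clock can escape the barrier, just as time-varying feedback can escape Brockett's obstruction \cite{Coron}. Under the Smith EDM, paying the unit vector $p=e_j$ gives $\dot x=e_j-x$. Pay $e_j$ for the fraction $x^\ast_j$ of each period $T$. Then $I(t)=\int_0^t(p-x^\ast)\,\mathrm d\tau$ satisfies $\|I\|_\infty\le T$, and $v=x-x^\ast-I$ satisfies $\dot v=-v-I$. Hence $\limsup_{t\to\infty}\|x-x^\ast\|_\infty\le2T$. In a product-form game with $c^\ast<\infty$, the long-run cost tends to $c^\ast$ as $T\to0$. These payoffs never settle, and they ignore $q$.
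\end{remark}

\section{Application to Sensor Scheduling}\label{sec:sensor}

We take a symmetric form of \cite[Example~2]{PB}. There is one sensor type for each of the $m$ tasks, and each agent carries $k$ different sensors, where $1\le k<m$. The strategies are the $n=\binom mk$ sets of $k$ tasks. Let $\mathbb N_i$ be the set of strategies containing task $i$, and let
\begin{align}\label{eq:sensor}
\mathcal F_i(q,x)=\phi(q_i)\textstyle\sum_{j\in\mathbb N_i}x_j^\beta,\qquad 0<\beta<1,
\end{align}
with $\phi$ as in Example~\ref{ex:product}. All tasks have the same growth rate $w_0>0$, and $c(q)=\|q\|_\infty$. We set $\phi^{-1}=\infty$ beyond the range of $\phi$.

\begin{theorem}\label{thm:sensor}
In the game \eqref{eq:sensor}, let $k$ and $m$ be coprime, and define
\[
r=\frac{m\,w_0}{k\,n^{1-\beta}},\qquad \mu=\min\{\rho^\beta,\ n/m\}^{1-\beta}.
\]
Then $c^\ast=\phi^{-1}(r)$, and the following hold.
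\begin{enumerate}
\item[(i)] For every EDM satisfying (E1)--(E3) and $0\le d\le n-m$,
\[
J_d(\mathcal V)\ge\phi^{-1}\Big(r\Big(\frac n{m+d}\Big)^{1-\beta}\Big),
\]
with equality for $d=0$ and for $d=n-m$.
\item[(ii)] For KLD-RL with any $\eta>0$ and $\rho\ge1$,
\[
\phi^{-1}(r\mu/4)\le J_0(\rho)\le\phi^{-1}(4k\,r\mu).
\]
\end{enumerate}
\end{theorem}

The lower bounds do not use coprimality.

\subsection{Agents without a reference}

By (i), the best cost that can be guaranteed from $q$ alone equals the optimal cost of a game whose jobs arrive $(n/m)^{1-\beta}$ times faster. For $m=2k+1$, this factor is $2^{(1-\beta)m-O(\log m)}$. If $c^\ast<\infty$, the least number of probes for which $J_d(\mathcal V)=c^\ast$ is exactly $n-m$.

The loss can be infinite. For the saturating function $\phi(q_i)=R\tanh(\alpha q_i/2)$ of \cite{PB}, we have $c^\ast<\infty=J_0(\mathcal V)$ whenever $R(m/n)^{1-\beta}\le r<R$. The table evaluates the formulas for $m=5$, $k=2$, and $\beta=1/2$, with $R=3.5$ and $\alpha=0.05$ as in \cite{PB}.
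\begin{center}
\begin{tabular}{c|cccc}
$w_0$ & 1 & 2 & 3 & 4\\ \hline
$c^\ast$ & 9.2 & 19.5 & 33.0 & 59.6\\
$J_0(\mathcal V)$ & 13.2 & 30.3 & 77.0 & $\infty$
\end{tabular}
\end{center}

\subsection{Agents with an inexact reference}

The optimal profile in this game is uniform. Thus $\rho=1$ is the setting $\theta=x^\ast$ of \cite{PB}, and there even $p=0$ attains $c^\ast$. For fixed $k$, part (ii) determines the loss at every $\rho$ up to a constant factor. The loss grows as $\rho^{\beta(1-\beta)}$ until it reaches the level for agents with no reference. By Remark~\ref{rem:offset}, payoff offsets of size $\eta\beta^{-1}\ln(n/m)$ already bring it to that level, up to the factor $4$. A small $\eta$, which is recommended in \cite{PB} for responsiveness, makes this tolerance small.

\section{Conclusions}\label{sec:conclusions}

Under Nash stationary learning, an admissible time-invariant mechanism that observes $m+d$ numbers cannot guarantee a lower cost than the best allocation on $m+d$ strategies. We matched this bound in product-form games under an injectivity condition and (E1)--(E3). For symmetric sensor scheduling, we also found how the attainable cost depends on the accuracy of the KLD-RL reference. Our matching designs use memory, and we have not determined when memoryless designs do as well. It also remains open whether a memoryless mechanism can beat the bound on a periodic orbit that attracts almost all initial states.

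\appendix

\subsection{The Fixed Point Index}

Let $\mathbb C$ be a closed convex subset of a Euclidean space, with nearest-point projection $\Pi$. Open sets and boundaries are taken relative to $\mathbb C$. A \emph{rest point} of a continuous vector field $g$ is a point $\xi\in\mathbb C$ with $g(\xi)^T(\xi'-\xi)\le0$ for all $\xi'\in\mathbb C$. Equivalently, $\xi$ is fixed by
\[
E_\epsilon(\xi)=\Pi(\xi+\epsilon g(\xi))
\]
for one, and hence every, $\epsilon>0$. On a product set the condition splits into one condition for each factor. A component of $g$ that lies in the tangent cone of its factor vanishes at a rest point.

Let $\Omega\subset\mathbb C$ be bounded and open, with no rest point on $\partial\Omega$. We write $\ind(g,\Omega)$ for the fixed point index of $E_\epsilon$ on $\Omega$. We use the following standard properties \cite{GD}.
\begin{itemize}
\item The index is invariant under homotopies with no fixed point on $\partial\Omega$. In particular, it does not depend on $\epsilon$ and is unchanged by uniformly small changes of $g$.
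\item It is unchanged if $\Omega$ is replaced by an open subset containing all its fixed points, and it is zero if there are none.
\item It is multiplicative on products, and a constant map with value in $\Omega$ has index one.
\end{itemize}

The next lemma is classical for systems with unique solutions \cite{KZ,Hofbauer}. We include a proof because \eqref{eq:sensor} is not Lipschitz.

\begin{lemma}\label{lem:index}
Let $g$ be continuous on $\mathbb C$, with $g(\xi)$ in the tangent cone at each $\xi$, and consider $\dot\xi=g(\xi)$ on $\mathbb C$.
\begin{enumerate}
\item[(a)] Suppose that, for some $R_0$, all maximal solutions exist for all $t\ge0$ and satisfy $\limsup_{t\to\infty}\|\xi(t)\|<R_0$. Then the index is one on every bounded open set containing all equilibria.
\item[(b)] The index is one on every sufficiently small ball around an asymptotically stable equilibrium.
\end{enumerate}
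\end{lemma}

\emph{Proof.}
Dividing $g$ by $1+\|g\|$ reparametrizes time and preserves the index, so we assume $\|g\|\le1$. We first find a ball $\Omega$ in $\mathbb C$ and a time $T\ge1$ with two properties: no constant or periodic solution meets $\partial\Omega$, and every solution starting in $\overline\Omega$ lies in $\Omega$ at time $T$.

In case (a), for each compact $\mathbb K\subset\mathbb C$ there is $T_{\mathbb K}$ such that every solution from $\mathbb K$ visits $\{\|\xi\|<R_0\}$ during $[1,T_{\mathbb K}]$. Otherwise, the Arzel\`a-Ascoli theorem would give a solution that avoids this set for all $t\ge1$. Take $\mathbb K=\mathbb C\cap\{\|\xi\|\le R_0\}$. A solution that has visited $\mathbb K$ satisfies $\|\xi\|\le R_0+T_{\mathbb K}$ from then on. Any larger ball $\Omega$ works, with $T=T_{\overline\Omega}$. In case (b), take $\overline\Omega$ inside the basin of attraction, and apply the same compactness argument to a smaller ball from which all solutions stay in $\Omega$.

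For real $\sigma\ge0$, let $E_\epsilon^\sigma$ interpolate linearly between consecutive iterates of $E_\epsilon$. The function $\epsilon^{-1}\operatorname{dist}(\xi+\epsilon g(\xi),\mathbb C)$ decreases to zero as $\epsilon\downarrow0$. By Dini's theorem, $(E_\epsilon(\xi)-\xi)/\epsilon\to g(\xi)$ uniformly on compact sets. Hence any sequence of polygons $t\mapsto E_\epsilon^{t/\epsilon}(\xi_\epsilon)$, with $\xi_\epsilon\in\overline\Omega$ and $\epsilon\to0$, has a subsequence converging uniformly on $[0,T]$ to a solution. It follows that $E_\epsilon^{T/\epsilon}(\overline\Omega)\subset\Omega$ for small $\epsilon$. As $\Omega$ is convex, this map has index one.

For small $\epsilon$, no map $E_\epsilon^\sigma$ with $1\le\sigma\le T/\epsilon$ has a fixed point on $\partial\Omega$. Otherwise, pass to a limit in which the fixed points converge to $\xi_0\in\partial\Omega$ and $\sigma\epsilon\to t_0$. If $t_0>0$, a constant or periodic solution passes through $\xi_0$. If $t_0=0$, the average slope of the closed polygon is zero and tends to $g(\xi_0)$, so $\xi_0$ is an equilibrium. Both cases are excluded. Thus $E_\epsilon$ has index one on $\Omega$, and the second property of the index completes (a). \qed

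\subsection{Proof of Lemma~\ref{lem:core}}

\emph{Step 1: the region.}
The set of $(q,z,x,u)$ for which $(q,z,x)$ is an equilibrium under $\mathcal V^u$ is compact, since it is closed and satisfies $c(q)\le J$ and $\|z\|_\infty\le\zeta$. Each such $q$ lies in a box $\prod_i[0,\bar q_i)$ with $c(\bar q)<\gamma$. Let $\mathbb D_0$ be a finite union of these boxes covering all such $q$. Set
\[
\mathbb D=\mathbb D_0\times(-\zeta-1,\zeta+1)^\nu,\qquad\Omega=\mathbb D\times\mathbb X\times\mathbb U .
\]
The set $\Omega$ is open in $\mathbb C=\mathbb R^m_+\times\mathbb R^\nu\times\mathbb X\times\mathbb U$. Its boundary is $\partial\mathbb D\times\mathbb X\times\mathbb U$, and $\partial\mathbb D$ lies in finitely many hyperplanes of $\mathbb R^{m+\nu}$. Since $c$ is nondecreasing, $c(\tau q)\le\gamma$ for all $q\in\overline{\mathbb D}_0$ and $\tau\in[0,1]$.

\emph{Step 2: the index.}
With $f$ and $G$ evaluated at $(q,h(x),z)$, define on $\mathbb C$
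\[
g=\big(w-\mathcal F(q,x),\ f,\ \mathcal V^u(G,x),\ G\big).
\]
Fix $u_0\in\mathbb U$. Deform the last component linearly to $u_0-u$, and then move the superscript of $\mathcal V^u$ linearly to $u_0$. Throughout, the first three components lie in their tangent cones. Any rest point therefore gives an equilibrium for some EDM of the family, so it lies in $\Omega$. The final field is the product of the closed-loop field for $u_0$ and the field $u_0-u$ on $\mathbb U$. The first has index one on $\mathbb D\times\mathbb X$ by Lemma~\ref{lem:index}(a). For the second, $E_1$ is constant. Hence $\ind(g,\Omega)=1$.

\emph{Step 3: removing ties on the boundary.}
Approximate $f$ and $G$ by polynomials $\tilde f$ and $\tilde G$, uniformly for $(q,z)\in\overline{\mathbb D}$ and probe values $v\in h(\mathbb X)$. Call $(e,b)\in\mathbb R^\nu\times\mathbb R^n$ \emph{bad} if, for some $(q,z)\in\partial\mathbb D$ and $v\in\mathbb R^d$, we have $\tilde f(q,v,z)+e=0$ and $\tilde G(q,v,z)+b$ has $m+d+1$ equal entries. If $n\le m+d$, no pair is bad. Otherwise, the bad pairs lie in the images of finitely many sets $\mathbb H\times\mathbb R^d\times\mathbb T$ under the polynomial map
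\[
((q,z),v,\pi)\mapsto\big(-\tilde f(q,v,z),\ \pi-\tilde G(q,v,z)\big).
\]
Here $\mathbb H$ is a hyperplane of $\mathbb R^{m+\nu}$, and $\mathbb T\subset\mathbb R^n$ is a subspace on which $m+d+1$ specified entries agree. Each of these sets has dimension
\[
(m+\nu-1)+d+(n-m-d)=n+\nu-1 .
\]
So the bad pairs form a null set in $\mathbb R^{\nu+n}$. Choose a small pair that is not bad, and put $\hat f=\tilde f+e$ and $\hat G=\tilde G+b$.

\emph{Step 4: shrinking the jobs.}
For $\tau\in[0,1]$, define
\[
g_\tau=\big(w-\mathcal F(\tau q,x),\ \hat f,\ \mathcal V^u(\hat G,x),\ \hat G\big),
\]
where $\hat f$ and $\hat G$ are still evaluated at $(q,h(x),z)$. If the approximation in Step 3 is close enough, $\ind(g_1,\Omega)=1$. By Assumption~\ref{as:game}, every entry of $w-\mathcal F(0,x)$ is positive, so $g_0$ has no rest point. By homotopy invariance, some $g_\tau$ has a rest point $(q,z,x,u)$ on $\partial\Omega$.

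The first three components of $g_\tau$ lie in their tangent cones, so they vanish at this point. Put $p=\hat G(q,h(x),z)$. Then $(\tau q,x)\in\mathbb O$, $c(\tau q)\le\gamma$, and $\mathcal V^u(p,x)=0$. The rest condition for the last component says that $u$ maximizes $p^Tu'$ over $\mathbb U$. Since $(q,z)\in\partial\mathbb D$ and $\hat f=0$, Step 3 shows that no $m+d+1$ entries of $p$ are equal. \qed

\subsection{Proofs of Theorem~\ref{thm:nash} and Proposition~\ref{prop:local}}

Suppose $J<\infty$. The set of equilibria is compact, and it is nonempty by Lemma~\ref{lem:index}(a). Let $\bar c\le J$ be the largest cost of an equilibrium. Apply Lemma~\ref{lem:core} with $\mathbb U=\{0\}$ and any $\gamma>\bar c$. By (E1), the resulting $x$ is supported on the maximal entries of $p$, so $\|x\|_0\le m+d$. Thus $c_{m+d}\le\gamma$. Letting $\gamma\downarrow\bar c$ proves the theorem.

For the proposition, suppose that an asymptotically stable equilibrium has $\|x\|_0\ge m+d+2$. Take a small ball around it on which this inequality persists. By Lemma~\ref{lem:index}(b), the closed-loop field has index one there. Repeat Step 3 on the closure of this ball, with $\mathbb R^{m+\nu}$ in place of $\mathbb H$ and with $m+d+2$ equal entries. The dimension is again $n+\nu-1$. We obtain arbitrarily close $\hat f,\hat G$ such that $\hat G$ never has $m+d+2$ equal entries where $\hat f=0$. By (E1), the perturbed field has no rest point in the ball. Its index is then zero, a contradiction. \qed

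\subsection{Proof of Theorem~\ref{thm:kld}}

For $u\in[0,\ln\rho]^n$, let $\mathcal V^u$ be \eqref{eq:kld} with $\theta_j$ proportional to $e^{u_j}$. This reference lies in $\Theta_\rho$. Take an admissible mechanism with $J<\infty$ and any $\gamma>J$. Lemma~\ref{lem:core} with $\mathbb U=\{0\}$ gives $c^\ast\le\gamma$. This proves the first claim, and also \eqref{eq:gap} for $\rho=1$.

For $\rho>1$ and an integer $1\le\kappa\le n$, apply the lemma with
\[
\mathbb U=\{u\in[0,\ln\rho]^n\mid \textstyle\sum_ju_j=\kappa\ln\rho\}.
\]
The resulting $x_j$ is proportional to $e^{u_j+p_j/\eta}$. Call $j$ \emph{full} if $u_j=\ln\rho$, \emph{empty} if $u_j=0$, and \emph{partial} otherwise. Since $u$ maximizes $p^Tu'$, the inequality $p_j>p_l$ implies that $j$ is full or $l$ is empty. This has two consequences. First, all partial indices have the same payoff, so there are at most $s$ of them. Second, if $j$ is full and $l$ is empty, then $p_j\ge p_l$, and hence $x_j\ge\rho x_l$.

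Let $n_1$ count the full indices and $n_2$ the nonempty ones. Either $n_1=n_2=\kappa$, or $n_1<\kappa<n_2\le n_1+s$. In both cases, $n_1\ge\kappa-s+1$ and $n_2\le\kappa+s-1$. The choice $\kappa=a+s-1$ gives $n_1\ge a$ and $n_2\le a+2s-2$. Therefore $x_{[a]}\ge\rho x_{[a+2s-1]}$, which proves \eqref{eq:gap}.

Now take $\kappa=1$. Then $u$ is supported on the maximal entries of $p$, of which there are at most $s$. One of them has $u_j\ge s^{-1}\ln\rho$, so every $l$ with nonmaximal payoff has $x_l\le\rho^{-1/s}$. The function $J_d(\rho)$ is nondecreasing. If its limit is less than a number $\gamma$, we obtain such a point $(q,x)\in\mathbb O$ with $c(q)\le\gamma$ for every $\rho>1$. A limit point as $\rho\to\infty$ lies in $\mathbb O$ and has $\|x\|_0\le s$. Hence $c_s\le\gamma$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Theorems~\ref{thm:nash} and~\ref{thm:kld}, it suffices to construct admissible mechanisms with $J$ at most $c(q^\circ)$ plus an arbitrarily small amount. We use a comparison that follows directly from \eqref{eq:game}:
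\begin{align}\label{eq:compare}
\phi_i(\bar q_i)\liminf_{t\to\infty}y_i(x)>w_i\ \Longrightarrow\ \limsup_{t\to\infty}q_i\le\bar q_i .
\end{align}

\emph{Step 1: estimating the service.}
For $\lambda>0$, use the high-gain observer
\begin{align}\label{eq:observer}
\dot z_i=w_i-\phi_i(q_i)\hat y_i,\qquad\hat y=\lambda(z-q).
\end{align}
It satisfies $\dot{\hat y}_i=\lambda\phi_i(q_i)(y_i(x)-\hat y_i)$. Thus $\hat y$ is bounded along each solution. Since $\dot q\le w$, all solutions exist for all $t\ge0$.

Choose $\underline q_i>0$ with $\phi_i(\underline q_i)\max_{\mathbb X}y_i<w_i$, and let $\kappa_0=\min_i\phi_i(\underline q_i)$. Along every solution, eventually $q_i\ge\underline q_i$ for all $i$. Suppose $\|\dot x\|\le\bar v$, and let $\omega$ be a modulus of continuity of $y$. Put $\Delta=\lambda^{-1/2}$ and $\varepsilon(t)=\|\hat y(t)-y(x(t))\|_\infty$. Variation of constants on $[t-\Delta,t]$ gives, for large $t$,
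\[
\varepsilon(t)\le e^{-\kappa_0\sqrt\lambda}\,\varepsilon(t-\Delta)+\omega(\bar v\Delta).
\]
Therefore
\begin{align}\label{eq:track}
\limsup_{t\to\infty}\varepsilon(t)\le\frac{\omega(\bar v\lambda^{-1/2})}{1-e^{-\kappa_0\sqrt\lambda}},
\end{align}
and the right side tends to zero as $\lambda\to\infty$. Since $z=q+\hat y/\lambda$, a uniform ultimate bound on $q$ implies admissibility.

\emph{Step 2: the payoffs.}
Let $\mathbb S$ be the support of $x^\circ$. The inverse of $(y,h)$ on the compact face $\mathbb X^\circ$ is continuous. By Tietze's theorem followed by projection, it extends to a continuous map $\psi:\mathbb R^{m+d}\to\mathbb X^\circ$. Define
\[
P_j=\begin{cases}x^\circ_j-\psi_j(\hat y,h(x)),&j\in\mathbb S,\\-2,&j\notin\mathbb S,\end{cases}
\]
so that $|P_j|\le1$ for $j\in\mathbb S$. Also define
\[
W(x)=\tfrac12\textstyle\sum_{j\in\mathbb S}(x_j-x^\circ_j)^2+2\sum_{j\notin\mathbb S}x_j
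\]
and $P^0(x)=-\nabla W(x)$. On $\mathbb X$, the function $W$ is convex and nonnegative, and it vanishes only at $x^\circ$. Hence
\begin{align}\label{eq:convex}
P^0(x)^T(x^\circ-x)\ge W(x).
\end{align}
We have $P=P^0(x)$ if $x\in\mathbb X^\circ$ and $\hat y=y(x)$. By compactness, for each $\delta>0$ there is $\delta'>0$ such that
\begin{align}\label{eq:close}
\varepsilon\le\delta'\ \text{and}\ \textstyle\sum_{j\notin\mathbb S}x_j\le\delta'\ \Longrightarrow\ \|P-P^0(x)\|_\infty\le\delta .
\end{align}
It is enough to make $\limsup_{t\to\infty}W(x(t))$ arbitrarily small, uniformly over solutions. Indeed, \eqref{eq:compare} then applies with any prescribed $\bar q_i>q_i^\circ$, and $c$ is continuous and nondecreasing.

\emph{Step 3: EDMs satisfying (E1)--(E3).}
Set $p=P$. The payoffs lie in a compact set that does not depend on $\lambda$, so $\bar v$ does not depend on $\lambda$ either. For $j\notin\mathbb S$ and $\epsilon>0$, (E3) and compactness bound $\mathcal V_j$ by a negative constant on $\{x_j\ge\epsilon\}$. Thus $x_j\to0$. By \eqref{eq:track} and \eqref{eq:close}, for any $\delta>0$ a large $\lambda$ ensures that eventually $\|P-P^0(x)\|_\infty\le\delta$.

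If $x\ne x^\circ$, then by \eqref{eq:convex}, $x$ is not supported on the maximal entries of $P^0(x)$. So (E1) and (E2) give $P^0(x)^T\mathcal V(P^0(x),x)>0$. Fix $\epsilon>0$. By compactness, if $\delta$ is small, then $\dot W=-P^0(x)^T\mathcal V(P,x)$ is at most a negative constant whenever $W\ge\epsilon$ and $\|P-P^0(x)\|_\infty\le\delta$. Hence $\limsup_{t\to\infty}W\le\epsilon$.

\emph{Step 4: KLD-RL.}
For $\theta\in\Theta_\rho$,
\begin{align}\label{eq:logit}
L^\theta_j(p)\le\rho\,e^{-(\max_lp_l-p_j)/\eta}.
\end{align}
Set $p=KP$ with $K>0$, and write $L=L^\theta(KP)$. We may take $\bar v=\sqrt2$. From \eqref{eq:logit} and $te^{-t}\le1$,
\[
\max_jP_j-P^TL\le n\rho\eta/K .
\]
Each $j\notin\mathbb S$ has $P_j\le\max_lP_l-1$, so $\sum_{j\notin\mathbb S}L_j\le n\rho\eta/K$. The same bound holds for $\limsup_{t\to\infty}\sum_{j\notin\mathbb S}x_j$. Given $\delta$, large $K$ and $\lambda$ therefore make \eqref{eq:close} apply eventually. Then, by \eqref{eq:convex},
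\begin{align*}
\dot W&=-P^0(x)^T(x^\circ-x)+P^0(x)^T(x^\circ-L)\\
&\le-W+n\rho\eta/K+2\delta .
\end{align*}
So $\limsup_{t\to\infty}W\le n\rho\eta/K+2\delta$ for all $\theta\in\Theta_\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:sensor}}

Each strategy serves $k$ tasks, so $\sum_iy_i=k\sum_jx_j^\beta$. Every $(q,x)\in\mathbb O$ therefore satisfies
\begin{align}\label{eq:average}
\phi(\|q\|_\infty)=\frac{w_0}{\min_iy_i(x)}\ge\frac{r\,n^{1-\beta}}{\sum_jx_j^\beta},
\end{align}
with equality if all $y_i$ are equal. By H\"older's inequality, any $s$ entries of $x$ contribute at most $s^{1-\beta}$ to $\sum_jx_j^\beta$. Thus $c_s\ge\phi^{-1}(r(n/s)^{1-\beta})$. The uniform profile gives equality for $s=n$.

\emph{Part (i).}
The lower bound follows from Theorem~\ref{thm:nash}. Identify the tasks with the integers modulo $m$. The uniform profile on the $m$ cyclic intervals of length $k$ has equal $y_i$, so $c_m=\phi^{-1}(r(n/m)^{1-\beta})$. The incidence matrix of these intervals is circulant. Its eigenvalues are $1+\chi+\dots+\chi^{k-1}$ with $\chi^m=1$, and they are nonzero because $k$ and $m$ are coprime. Hence $y$ is injective on this face. Also, $(y,h)$ is injective on $\mathbb X$ if $h$ lists the other $n-m$ shares. Theorem~\ref{thm:upper} gives equality for $d=0$ and $d=n-m$ when $c_{m+d}$ is finite. When it is infinite, equality follows from the lower bound.

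\emph{Part (ii), lower bound.}
Let $N=\max\{m,n\rho^{-\beta}\}$ and $a=\lceil N\rceil$. Then $\mu=(n/N)^{1-\beta}$ and $a+2m-2\le3N$. If $a+2m-1>n$, then $n\le3N$ and $\mu\le3$, so $J_0(\rho)\ge c^\ast$ suffices. Otherwise, consider any $x$ with $x_{[a]}\ge\rho x_{[a+2m-1]}$. All its entries except the largest $a+2m-2$ are at most $1/(N\rho)$. So
\[
\textstyle\sum_jx_j^\beta\le(3N)^{1-\beta}+n(N\rho)^{-\beta}\le4N^{1-\beta}.
\]
Now \eqref{eq:gap} and \eqref{eq:average} give $J_0(\rho)\ge\phi^{-1}(r\mu/4)$.

\emph{Part (ii), upper bound.}
If $\rho^\beta\ge n/m$, Theorem~\ref{thm:upper} and the proof of (i) give $J_0(\rho)\le c_m=\phi^{-1}(r\mu)$. So assume $\mu=\rho^{\beta(1-\beta)}$ and $\phi^{-1}(4kr\mu)<\infty$.

By coprimality, cyclic shifts act freely on the strategies. In each orbit choose a set containing task $0$, and assign its shift by $i$ to the group $\mathbb B_i$. This partitions the strategies into groups $\mathbb B_i\subset\mathbb N_i$ of size $\ell=n/m$. Use the observer \eqref{eq:observer} and pay
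\[
p_j=-K\hat y_i\qquad\text{for }j\in\mathbb B_i .
\]
Let $X_i$ and $\Lambda_i$ be the masses that $x$ and $L^\theta(p)$ place on $\mathbb B_i$. For $j\in\mathbb B_i$, put $\tilde\theta_j=\theta_j/\sum_{l\in\mathbb B_i}\theta_l$. Payoffs are constant on each group, so $L^\theta_j=\tilde\theta_j\Lambda_i$, and $x_j-\tilde\theta_jX_i$ decays as $e^{-t}$.

Let $\vartheta$ be the least $\tilde\theta_j$ in $\mathbb B_i$. The sum $\sum_{j\in\mathbb B_i}\tilde\theta_j^\beta$ is at least $\ell\vartheta^\beta$, and it is also at least $(\rho\vartheta)^{\beta-1}$. The geometric mean of these bounds with weights $1-\beta$ and $\beta$ gives
\[
\textstyle\sum_{j\in\mathbb B_i}\tilde\theta_j^\beta\ge\Gamma:=\ell^{1-\beta}/\mu .
\]
Let $y^\dagger=\Gamma(2m)^{-\beta}$ and fix $0<\delta<\min\{1/2,y^\dagger/4\}$. Choose $K$ with $n\rho e^{-K\delta/\eta}\le\delta$. By \eqref{eq:track}, a large $\lambda$ ensures that every solution eventually satisfies
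\[
|\hat y_i-y_i|\le\delta,\qquad y_i\ge\Gamma X_i^\beta-\delta\qquad\text{for all }i .
\]
We consider only the times after this transient.

Call a time \emph{deficient} if $\min_iy_i<y^\dagger-4\delta$. At such a time $\min_i\hat y_i<y^\dagger-3\delta$, whereas every group with $X_i\ge1/(2m)$ has $\hat y_i\ge y^\dagger-2\delta$. By \eqref{eq:logit}, the masses $\Lambda_i$ of these groups sum to at most $\delta$. Since $\dot X_i=\Lambda_i-X_i$, the Lipschitz function of time
\[
S=\textstyle\sum_i[X_i-\frac1{2m}]_+
\]
satisfies $\dot S\le\delta-S$ at almost every deficient time. But $1/2\le S\le1$ always holds, because $\sum_iX_i=1$. The length $T$ of any interval of deficient times thus satisfies $e^{-T}\ge1/2-\delta$.

Except possibly for the first, each maximal deficient interval begins with $\min_iy_i=y^\dagger-4\delta$. As $\dot x_j\ge-x_j$, each $y_i$ stays above $e^{-\beta T}$ times its value at the beginning of the interval. Hence
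\[
\liminf_{t\to\infty}\min_iy_i\ge(y^\dagger-4\delta)(1/2-\delta)^\beta .
\]
As $\delta\to0$, the right side tends to
\[
\Gamma(4m)^{-\beta}=\frac{w_0}{4^\beta k\,r\mu}>\frac{w_0}{4k\,r\mu}.
\]
For small $\delta$, \eqref{eq:compare} shows that the mechanism is admissible and has $J\le\phi^{-1}(4kr\mu)$. \qed

\end{document}
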